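# The Expressive Power of Fusion Logic in Infinite Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fusion Logic (FL) is a subset of Propositional Interval Temporal Logic (PITL) in which the left operand of chop must be a kind of regular expression. In finite time the two logics are equally expressive. We determine what FL expresses in infinite time under the conventional weak semantics of chop, which lets the left operand run forever. FL cannot say that the last occurrence of $p$ is at an even position, and no finite set of $\omega$-regular connectives makes it as expressive as PITL.

For an $\omega$-regular property, expressibility in FL is equivalent to each of three conditions. The first is a single non-counting law. The second is a normal form with unnested "eventually" operators over regular safety and co-safety properties. The third is first-order definability from arbitrary, possibly non-regular, $\Delta^0_2$ properties of suffixes. For properties given by Büchi automata, both expressibility and separability in FL are PSPACE-complete. The analysis also sharpens the shape of the $\Delta_2$ normal form for linear temporal logic.

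## 1 Introduction

Specification languages often combine temporal logic with regular expressions. Moszkowski's *Fusion Logic* (FL) [11], [12, §13.4] is a small logic of this kind. It extends propositional temporal logic (PTL) with a construct $\langle E\rangle X$. This says that an interval starts with a part matching the *fusion expression* $E$ and continues with a part satisfying $X$. The construct is an instance of the chop operator of Propositional Interval Temporal Logic (PITL).

In [12], FL is said to be as expressive as PITL, with a reference to work on finite time. The statement is correct in that setting. However, [12] also interprets PITL, and hence FL, in infinite time. There chop is *weak*: $\langle E\rangle X$ also holds if $E$ runs forever. We ask what FL can express about infinite intervals under this semantics.

An informal example shows the difficulty. Suppose we wish to say that $p$ holds for a last time and that this happens at an even position. The obvious candidate is
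$$\langle(\mathit{skip};\mathit{skip})^*\rangle(p\wedge\bigcirc\Box\neg p),$$
but it is true on every infinite interval. To be useful here, a fusion expression must stop after a finite time. Yet it cannot tell the last $p$ from a $p$ followed by a long pause. If it survives long pauses, it runs forever. If it does not, it loses the count.

We prove that this obstacle is real and that it is the only one. Call a set $L$ of infinite words *tail-aperiodic* if
$$x(yt^k)^n\,t^\omega\in L\iff x(yt^k)^{n+1}\,t^\omega\in L$$
for all finite words $x,y,t$ with $t$ nonempty, whenever $k$ and $n$ exceed a bound depending only on $L$. Unlike ordinary aperiodicity, this only forbids counting blocks which end by imitating the infinite tail. The table lists our results, all of which concern infinite time.

| Result | Where proved |
|---|---|
| FL is strictly less expressive than PITL | Corollary 8 |
| An $\omega$-regular set is FL-definable iff it is tail-aperiodic, iff it has a flat normal form | Theorem 14 |
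| An algebraic test for FL-separability of two $\omega$-regular sets | Theorem 20 |
| An $\omega$-regular set is FL-definable iff it is first-order over $\Delta^0_2$ tests | Corollary 21 |
| FL-definability and FL-separability are PSPACE-complete for Büchi automata | Theorem 22 |
| A flat normal form for PTL with until | Corollary 24 |
| No finite set of $\omega$-regular connectives closes the gap to PITL | Theorem 25 |

### Structure of Presentation

Section 2 discusses related work. Section 3 defines FL and examines fusion expressions on infinite intervals. Section 4 proves the limit on counting. Section 5 decomposes infinite intervals and characterises FL. Section 6 treats separation and first-order logic. Section 7 gives the decision procedure. Section 8 considers until and other added connectives, and Section 9 concludes.

## 2 Background

Two close relatives of FL express all $\omega$-regular properties. The first uses *strong* chop, whose left operand must terminate. Boolean operations and left concatenation with regular languages generate all $\omega$-regular sets. This theorem of Thomas [17] is used by Moszkowski in his later axiomatisation of PITL with infinite time [13]. The second is the extended temporal logic of Vardi and Wolper with looping acceptance [18]. Its automata may run forever, but they may also test arbitrary subformulas. FL has neither strong chop nor such rich tests. We know of no earlier characterisation of the resulting class.

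Our model is the classical theory of first-order definability, due to Schützenberger [16], McNaughton and Papert, Kamp, Thomas [17] and Perrin, and surveyed in [4]. Linked pairs and induction on Green's relations are standard tools of that theory [14]. Diekert and Kufleitner [5] combine algebra and topology to characterise fragments of first-order logic on infinite words. The class studied here properly contains the first-order definable sets.

Deciding separation by a least fixpoint in a finite monoid goes back to Henckell [7]. Place and Zeitoun [15] do this for first-order logic on infinite words. Their fixpoint ranges over subsets of the monoid, whereas for FL triples of elements suffice.

Chang, Manna and Pnueli [2] showed that PTL with until has a normal form, now called $\Delta_2$, with one alternation of strong and weak operators. Esparza, Rubio and Sickert [6] give efficient procedures for obtaining it. Corollary 24 shows that the outer layer of operators can be reduced to a single $\Diamond$ or $\Box$.

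## 3 Overview of Fusion Logic

### 3.1 Syntax and Semantics

We follow [12]. Fix a nonempty finite set $V$ of propositional variables and let $\Sigma$ be the set of $V$-atoms, identified with the valuations of $V$. An *interval* is a nonempty finite or infinite word $\sigma=\sigma_0\sigma_1\cdots$ over $\Sigma$. Its subintervals are written $\sigma_{i:j}$ and $\sigma_{i:\omega}$. Variables outside $V$ never help to define or separate properties over $V$, since they can be replaced by *false*.

A variable is evaluated in the first state. The operators $\bigcirc$ (strong next), $\Diamond$ and $\Box$ refer to suffixes as usual. The formulas *empty*, *skip* and *finite* describe intervals with one, two and finitely many states. PITL has two further operators.

- The *chop* $A;B$ holds if the interval splits into a finite prefix satisfying $A$ and a suffix satisfying $B$, which share one state. It also holds if the interval is infinite and satisfies $A$.
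- The *chop-star* $A^*$ holds on every one-state interval. It also holds if the interval splits, with shared end states, into pieces satisfying $A$. There may be finitely many pieces, the last possibly infinite, or infinitely many finite ones.

Write $L_+(A)$ and $L_\omega(A)$ for the sets of finite and infinite models of $A$. For every PITL formula these are regular and $\omega$-regular, respectively (see [13]).

**Definition 1 (Fusion Logic).** Let $w$ range over formulas without temporal operators, and $T$ over formulas whose only temporal operator is unnested $\bigcirc$. *Fusion expressions* and *FL formulas* have the syntax
$$E::= w\wedge\mathit{empty}\mid T\wedge\mathit{skip}\mid E\vee E\mid E;E\mid E^*,$$
$$X::=p\mid\neg X\mid X\vee X\mid\bigcirc X\mid\Diamond X\mid\langle E\rangle X,$$
where $\langle E\rangle X$ means $E;X$. A set $L\subseteq\Sigma^\omega$ is *FL-definable* if $L=L_\omega(X)$ for some FL formula $X$.

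### 3.2 Fusion Expressions on Infinite Intervals

An infinite interval *adheres to* $E$ if each of its finite prefixes is a prefix of some finite or infinite model of $E$. The next lemma is the source of FL's weakness.

**Lemma 2.** *An infinite interval which adheres to a fusion expression satisfies it.*

*Proof.* We use induction on the expression. Nothing adheres to the two basic forms. An interval adhering to a disjunction adheres to one of the disjuncts.

Suppose $\sigma$ adheres to $E;F$. For each $n\ge1$ choose a model beginning with $\sigma_{0:n}$. Let $c_n$ be its chop point, or $\omega$ if $E$ runs forever. If $c_n$ tends to $\omega$, then $\sigma$ adheres to $E$. It therefore satisfies $E$, and hence $E;F$. Otherwise some finite value $c$ occurs infinitely often. Then $\sigma_{0:c}\models E$ and $\sigma_{c:\omega}$ adheres to $F$, so again $\sigma\models E;F$.

For $E^*$, let $c_n$ be the end of the first piece having more than one state. The same argument shows that either $\sigma\models E$, or for some $c\ge1$ we have $\sigma_{0:c}\models E$ and $\sigma_{c:\omega}$ adheres to $E^*$. Repeating this step finitely or infinitely often gives $\sigma\models E^*$. ∎

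For $K\subseteq\Sigma^+$, let $\mathrm{adh}(K)$ be the set of infinite words all of whose finite prefixes are prefixes of words in $K$.

**Lemma 3.** *For every regular $K\subseteq\Sigma^+$ there is a fusion expression $E_K$ with $L_+(E_K)=K$ and $L_\omega(E_K)=\mathrm{adh}(K)$.*

*Proof.* Take the transitions of a trim automaton for $K$ as the vertices $1,\dots,n$ of a graph, with an edge between consecutive transitions. Label vertex $i$ with its letter $a_i$. Then $K$ consists of the label sequences of paths from initial to final vertices, and every vertex can reach a final one.

We apply the construction of McNaughton and Yamada [10]. Let $E^0_{ij}$ have the disjunct $(a_i\wedge\bigcirc a_j)\wedge\mathit{skip}$ if there is an edge from $i$ to $j$, and the disjunct $a_i\wedge\mathit{empty}$ if $i=j$. An empty disjunction is $\mathit{false}\wedge\mathit{empty}$. Put
$$E^h_{ij}=E^{h-1}_{ij}\vee\bigl(E^{h-1}_{ih};(E^{h-1}_{hh})^*;E^{h-1}_{hj}\bigr).$$
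By induction, the finite models of $E^h_{ij}$ are the label sequences of paths from $i$ to $j$ with inner vertices at most $h$. The same induction shows that every infinite model labels an infinite path from $i$.

Let $E_K$ be the disjunction of the $E^n_{ij}$ with $i$ initial and $j$ final. Then $L_+(E_K)=K$ and $L_\omega(E_K)\subseteq\mathrm{adh}(K)$. Lemma 2 gives the reverse inclusion. ∎

In particular, $\mathit{finite}\wedge\langle E_K\rangle\mathit{empty}$ has exactly the models $K$. This recovers the finite-time result. It also shows that a PITL formula $A$ is equivalent to an FL formula on *all* intervals iff $L_\omega(A)$ is FL-definable. From now on, $\sigma$ and $\tau$ denote infinite intervals.

As in [12], let $\Diamond_{\!f}A$ abbreviate $(A\wedge\mathit{finite});\mathit{true}$, which says that some finite prefix satisfies $A$. In infinite time these formulas define the sets $K\Sigma^\omega$ with $K\subseteq\Sigma^+$ regular, that is, the regular open or co-safety properties.

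**Definition 4 (Flat Formulas).** A *flat formula* is a Boolean combination of formulas of the two forms
$$\Diamond_{\!f}A\qquad\qquad\Diamond(\Diamond_{\!f}A\wedge\neg\Diamond_{\!f}B),$$
where $A$ and $B$ are PITL formulas.

**Lemma 5.** *The set of infinite models of a flat formula is FL-definable.*

*Proof.* Let $K$ be the set of nonempty finite words having no prefix in $L_+(A)$. By Lemma 3, $\Diamond_{\!f}A$ is equivalent in infinite time to $\neg\langle E_K\rangle\mathit{false}$. The remaining operators belong to FL. ∎

## 4 A Limit on Counting

**Definition 6 (Tail-Aperiodic Sets).** A set $L\subseteq\Sigma^\omega$ is *tail-aperiodic* if there is a *bound* $N\ge1$ such that, for all $x,y\in\Sigma^*$, $t\in\Sigma^+$ and $k,n\ge N$,
$$x(yt^k)^nt^\omega\in L\iff x(yt^k)^{n+1}t^\omega\in L.$$

**Theorem 7.** *Every FL-definable set is tail-aperiodic.*

*Proof.* Write $z=yt^k$ and $\sigma^n=xz^nt^\omega$. We find a bound by induction on the formula. A variable has bound 1, and for Boolean operators we take the maximum. Suppose $X$ has bound $N$.

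The formula $\bigcirc X$ has bound $N+1$. Indeed, deleting the first state of $\sigma^n$ leaves $x'z^{n-1}t^\omega$, with $x'$ independent of $n$.

The formula $\Diamond X$ also has bound $N+1$. The suffixes of $\sigma^n$ are of three kinds:

- $x'z^nt^\omega$, where $x'$ is a suffix of $x$;
- $z'z^jt^\omega$, where $z'$ is a suffix of $z$ and $j<n$;
- suffixes of $t^\omega$.

Replacing $n$ by $n+1$ does not affect $X$ on the first kind. It adds the suffixes $z'z^nt^\omega$ to the second kind, and these agree on $X$ with $z'z^{n-1}t^\omega$.

For $\langle E\rangle X$, let $P$ be the set of finite prefixes of models of $E$. It is regular and prefix-closed. Let a deterministic automaton for $P$ have $h$ states. If $uv^h\in P$, then the $h+1$ states reached by $u,uv,\dots,uv^h$ are accepting and two of them coincide. Hence
$$uv^h\in P\quad\text{implies}\quad uv^j\in P\text{ for all }j.\tag{1}$$
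Let $k,n\ge N+h$. There are two cases, and which one applies does not depend on $n$.

*Case $xz^h\in P$.* By (1), the word $xz^n=xz^{n-1}yt^k$ is in $P$. By (1) again, so is $xz^{n-1}yt^j$ for every $j$. Thus $\sigma^n$ adheres to $E$. By Lemma 2 it satisfies $E$, and hence $\langle E\rangle X$.

*Case $xz^h\notin P$.* Then $\sigma^n$ does not satisfy $E$, and all of its prefixes which satisfy $E$ are prefixes of $xz^h$. The possible chop points are therefore independent of $n$. Each leaves a suffix $x'z^{n-h}t^\omega$, on which the value of $X$ is independent of $n$.

So $N+h$ is a bound. ∎

For $d\ge2$, let $\mathit{skip}^d$ be the chop of $d$ copies of *skip* and put
$$A_d\;=\;\bigl((\mathit{skip}^d)^*\wedge\mathit{finite}\bigr);(p\wedge\bigcirc\Box\neg p).$$
In infinite time this says that $p$ holds for a last time, at a position divisible by $d$.

**Corollary 8.** *No set $L_\omega(A_d)$ is FL-definable.*

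*Proof.* Let $x$ be empty, $y$ a state satisfying $p$, $t$ a state satisfying $\neg p$, and $k$ a multiple of $d$. For $n\ge1$, the last $p$ in $(yt^k)^nt^\omega$ has position $(n-1)(k+1)$. So $A_d$ holds iff $n\equiv1\pmod d$, and Theorem 7 applies. ∎

## 5 Analysis of Infinite Intervals

We now prove the converse of Theorem 7 for $\omega$-regular sets. The idea is to cut an infinite interval at a bounded number of points, each of which $\Diamond$ can find.

### 5.1 Finite Monoids

The facts in this subsection are standard [14]. Let $\mu:\Sigma^*\to M$ be a morphism onto a finite monoid. By adjoining an identity, we assume that only the empty word has value 1. Put $S=M\setminus\{1\}$.

Let $\sim$ be the least equivalence on $\Sigma^\omega$ such that $u_0u_1\cdots\sim v_0v_1\cdots$ whenever the $u_i,v_i$ are nonempty and $\mu(u_i)=\mu(v_i)$ for all $i$. We say that $\mu$ *saturates* $L$ if $L$ is a union of classes $[\sigma]$ of $\sim$. Any finitely many $\omega$-regular sets are saturated by a common $\mu$ [1]. The operations $\mu(x)[\sigma]=[x\sigma]$ and $\mu(t)^\omega=[t^\omega]$ are well defined. They satisfy $(sm)^\omega=s(ms)^\omega$ for $s\in S$ and $m\in M$.

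Green's relations $\mathcal R$, $\mathcal L$ and $\mathcal J$ hold between elements generating the same ideal $sM$, $Ms$ and $MsM$, respectively. Further, $\mathcal H=\mathcal R\cap\mathcal L$, and $H(s)$ is the $\mathcal H$-class of $s$. The $\mathcal J$-classes are ordered by inclusion of ideals. A $\mathcal J$-class is *regular* if it contains an idempotent. In every finite monoid:

- **(G1)** If $sm\mathrel{\mathcal J}s$ then $sm\mathrel{\mathcal R}s$. If $ms\mathrel{\mathcal J}s$ then $ms\mathrel{\mathcal L}s$.
- **(G2)** If $sm\mathrel{\mathcal R}s$, then $r\mapsto rm$ is a bijection from $H(s)$ to $H(sm)$.
- **(G3)** A $\mathcal J$-class containing $r$, $s$ and $rs$ is regular. Every $\mathcal R$-class in a regular $\mathcal J$-class contains an idempotent. For an idempotent $f$, the class $H(f)$ is a group, and $fs=s$ whenever $s\mathrel{\mathcal R}f$.

The values of all sufficiently long prefixes of $\sigma$ lie in one $\mathcal R$-class. Call it $R(\sigma)$, and let $J(\sigma)$ be the $\mathcal J$-class containing it. Since $\mathcal R$ is preserved by left multiplication,
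$$r\in R(\sigma)\quad\text{implies}\quad\mu(x)r\in R(x\sigma).\tag{2}$$
In particular, $J(\sigma_{i:\omega})$ is nondecreasing in $i$.

A *linked pair* is a pair $(s,e)\in S^2$ with $se=s$ and $ee=e$. By Ramsey's theorem, every $\sigma$ factors as $u_0u_1\cdots$ with $\mu(u_0)=s$ and $\mu(u_i)=e$ for all $i\ge1$, for some linked pair $(s,e)$. We say that a linked pair $(s,e)$ *represents* $\sigma$ if $s\in R(\sigma)$ and $[\sigma]=se^\omega$. Thus every $\sigma$ has a representing pair. If $(s,e)$ represents $\sigma$, then $(\mu(x)s,e)$ represents $x\sigma$.

### 5.2 Steady Intervals and Breaks

**Definition 9 (Steady Intervals and Breaks).** The interval $\sigma$ is *steady* if $J(\sigma_{i:\omega})=J(\sigma)$ for all $i$. Otherwise its *break* is the unique factorisation $\sigma=ua\tau$ with $a\in\Sigma$ and $J(\sigma)=J(a\tau)\ne J(\tau)$.

For a steady interval, $R(\sigma)$ determines $[\sigma]$:

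**Lemma 10.** *If $\sigma$ is steady, then $R(\sigma)$ contains an idempotent, and $(f,f)$ represents $\sigma$ for every idempotent $f\in R(\sigma)$.*

*Proof.* Take a Ramsey factorisation with linked pair $(s,e)$. Steadiness gives $se=s\mathrel{\mathcal J}e$. By (G1), $e=ms$ for some $m$. Put $g=sm$. Then $gs=se=s$, so $g$ is an idempotent in $R(\sigma)$. Moreover $[\sigma]=s(ms)^\omega=g^\omega$. Any idempotent $f\in R(\sigma)$ satisfies $fg=g$ and $gf=f$. Therefore $g^\omega=(fg)^\omega=f(gf)^\omega=ff^\omega$. ∎

Across a break, the two $\mathcal R$-classes and the letter determine the effect of the prefix up to $\mathcal H$:

**Lemma 11.** *Let $\sigma=ua\tau$ and $\sigma'=u'a\tau'$ be breaks with $R(\sigma)=R(\sigma')$ and $R(\tau)=R(\tau')$. For every $r\in R(\tau)$, the elements $\mu(ua)r$ and $\mu(u'a)r$ lie in $R(\sigma)$ and are $\mathcal H$-equivalent.*

*Proof.* By (2), both lie in $R(\sigma)$, and $\mu(a)r$ lies in $J(a\tau)=J(\sigma)$. By (G1), both are therefore $\mathcal L$-equivalent to $\mu(a)r$. ∎

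### 5.3 Reduction to Flat Formulas

**Definition 12 (Profiles).** Let $\Gamma(\sigma)$ be the set of pairs $(a,R(\tau))$ such that $a\tau$ is a suffix of $\sigma$ and $J(a\tau)\ne J(\tau)$. The *profile* of $\sigma$ is $(R(\sigma),\Gamma(\sigma))$.

By (2), a pair $(a,R(\tau))$ determines $J(a\tau)$, which we call its *level*. The set $\Gamma(\sigma)$ is empty iff $\sigma$ is steady. If $\sigma$ has the break $ua\tau$, then $(a,R(\tau))$ is the only pair of level $J(\sigma)$ in $\Gamma(\sigma)$, and the other pairs form $\Gamma(\tau)$. So the profile of $\sigma$ determines $a$ and the profile of $\tau$.

**Lemma 13.** *For each $\mathcal R$-class $R$, the condition $R(\sigma)=R$ is expressed by a flat formula. So is the condition of having a given profile.*

*Proof.* Let $U_R$ and $U'_R$ be the sets of infinite words having a nonempty prefix with value in $RM$ and in $RM\setminus R$, respectively. These sets are regular and open, and $R(\sigma)=R$ iff $\sigma\in U_R\setminus U'_R$.

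Consider a pair $(a,R)$ whose level is not the $\mathcal J$-class of $R$. It belongs to $\Gamma(\sigma)$ iff some suffix of $\sigma$ lies in $aU_R\setminus aU'_R$. This condition has the second form in Definition 4. No other pair can belong to $\Gamma(\sigma)$. ∎

We can now characterise FL.

**Theorem 14 (Expressive Power of FL).** *Let $L$ be an $\omega$-regular set saturated by $\mu$. The following are equivalent:*

- *(a) $L$ is FL-definable.*
- *(b) $L$ is tail-aperiodic.*
- *(c) For all $m\in M$ and all linked pairs $(s,e)$ and $(s',e)$ with $s\mathrel{\mathcal H}s'$, we have $mse^\omega\subseteq L$ iff $ms'e^\omega\subseteq L$.*
- *(d) $L$ is the set of infinite models of a flat formula.*

*Proof.* Theorem 7 gives (a)⇒(b), and Lemma 5 gives (d)⇒(a).

*(b)⇒(c):* Let $N$ be a bound for $L$. Write $s'=sr$, so that $s'=s'e=s(re)$. By (G2), right multiplication by $re$ permutes the finite set $H(s)$. Choose $n\ge N$ with $s(re)^n=s$. Then $s(re)^{n+1}=s'$. Take words $x,y,t$ with values $ms,r,e$. The words $x(yt^N)^nt^\omega$ and $x(yt^N)^{n+1}t^\omega$ lie in $mse^\omega$ and $ms'e^\omega$, respectively, and they agree on $L$.

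*(c)⇒(d):* We claim that if $\sigma$ and $\sigma'$ have the same profile, then $x\sigma\in L$ iff $x\sigma'\in L$, for every finite word $x$. We use induction on $|\Gamma(\sigma)|$.

If the intervals are steady, then $[\sigma]=[\sigma']$ by Lemma 10. Otherwise they have breaks $ua\tau$ and $u'a\tau'$, where $\tau$ and $\tau'$ have the same profile. By induction,
$$xua\tau\in L\iff xua\tau'\in L.$$
Let $(r,e)$ represent $\tau'$. By Lemma 11, condition (c) applies to $m=\mu(x)$, $s=\mu(ua)r$ and $s'=\mu(u'a)r$. It gives
$$xua\tau'\in L\iff xu'a\tau'\in L.$$
This proves the claim. Hence membership in $L$ depends only on the profile. There are finitely many profiles, so Lemma 13 yields a flat formula. ∎

## 6 Separation

A set $W$ *separates* $L_1$ from $L_2$ if $L_1\subseteq W$ and $W\cap L_2=\emptyset$. We determine when two $\omega$-regular sets have an FL-definable separator. The next definition describes what FL cannot distinguish.

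**Definition 15 (Twin Triples).** The *twin triples* of $\mu$ are generated by three rules.

- **(T1)** For every idempotent $f\in S$, the triple $(f,f,f)$ is a twin triple.
- **(T2)** If $(s,s',e)$ is a twin triple and $m\in M$, then so is $(ms,ms',e)$.
- **(T3)** If $(s,s',e)$ is a twin triple, the $\mathcal J$-class of $s'$ is regular and $s''\mathrel{\mathcal H}s'$, then so is $(s,s'',e)$.

By induction, in every twin triple $(s,s',e)$ we have $s\mathrel{\mathcal R}s'$, and both $(s,e)$ and $(s',e)$ are linked pairs. The triple *represents* $(\sigma,\sigma')$ if these pairs represent $\sigma$ and $\sigma'$, respectively.

### 6.1 Construction of Separators

The following lemma refines profiles. At a break whose $\mathcal J$-class is not regular, a suitable fusion expression cannot run forever, so FL can record the exact value of the prefix.

**Lemma 16.** *Each $\sigma$ satisfies an FL formula $\Phi_\sigma$, drawn from a finite set depending only on $\mu$, with the following property. If $\sigma'\models\Phi_\sigma$, then some twin triple represents $(\sigma,\sigma')$.*

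*Proof.* Put $R=R(\sigma)$ and $J=J(\sigma)$. Lemmas 13 and 5 give FL formulas $X_R$ and $X_J$ stating that an infinite interval has these classes. If $\sigma$ is steady, let $\Phi_\sigma=X_R\wedge\Box X_J$. The required property then follows from Lemma 10 and (T1).

Otherwise let $\sigma=ua\tau$ be the break. Since $J(\tau)$ is strictly above $J$, we may assume by induction that $\Phi_\tau$ is defined. Put
$$Y=X_J\wedge a\wedge\bigcirc\Phi_\tau,\qquad K=\{va:\mu(v)=\mu(u)\},$$
$$\Phi_\sigma=\begin{cases}X_R\wedge\Diamond Y&\text{if }J\text{ is regular},\\ X_R\wedge\langle E_K\rangle Y&\text{otherwise.}\end{cases}$$
Then $\sigma\models\Phi_\sigma$. The recursion has depth at most $|M|$, so only finitely many formulas arise.

Let $\sigma'\models\Phi_\sigma$, so that $R(\sigma')=R$. We first show that $\sigma'\models E_K$ is possible only if $J$ is regular. If $\sigma'\in\mathrm{adh}(K)$, then every finite prefix of $\sigma'$ extends to a word with value $\mu(u)$. So $\mu(u)\in RM$. Since $u$ is also a prefix of $\sigma$, we get $\mu(u)\in R$. For any $r\in R(a\tau)$, the elements $\mu(u)$, $r$ and $\mu(u)r$ then all lie in $J$. By (G3), $J$ is regular.

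In both cases, therefore, $\sigma'=u'a\tau'$ with $a\tau'\models Y$. If $J$ is not regular, we also have $\mu(u')=\mu(u)$. Since $R(\tau')=R(\tau)$, this factorisation is the break of $\sigma'$.

By induction, a twin triple $(r,r',e)$ represents $(\tau,\tau')$. Rule (T2) gives the twin triple $(\mu(ua)r,\mu(ua)r',e)$. We may replace its second entry by $\mu(u'a)r'$. If $J$ is regular, this follows from Lemma 11 and (T3). Otherwise the two elements are equal. The resulting triple represents $(\sigma,\sigma')$. ∎

### 6.2 First-Order Logic over Arbitrary Tests

We prove the converse for a much larger class of separators. Give $\Sigma^\omega$ the product topology. A set is $\Delta^0_2$ if both it and its complement are countable unions of closed sets. All open sets and all closed sets are $\Delta^0_2$, whether or not they are regular.

**Definition 17 (First-Order over Tests).** For a finite family $\mathcal U$ of $\Delta^0_2$ sets, let $\lambda(\sigma)$ be the infinite word whose $i$th letter is $\{U\in\mathcal U:\sigma_{i:\omega}\in U\}$. A set $W$ is *first-order over $\Delta^0_2$ tests* if
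$$W=\{\sigma:\lambda(\sigma)\models\varphi\}$$
for some such $\mathcal U$ and some first-order sentence $\varphi$ using the order and the letters.

Fix such a set $W$ for this subsection. We use the classical theorem that the models of $\varphi$ are saturated by a morphism $\eta$ into a finite *aperiodic* monoid, that is, one whose $\mathcal H$-classes are singletons (see [4]).

The next lemma hides the difference between two finite words from $W$. It uses Baire category in place of pumping, since the tests need not be regular.

**Lemma 18.** *Let $Z\subseteq\Sigma^+$ be nonempty and closed under concatenation, and let $x\in\Sigma^*$. There is $u\in Z$ such that for all $z,z'\in Z$ there is $v\in Z$ with*
$$xuzv\tau\in W\iff xuz'v\tau\in W\qquad\text{for all }\tau\in\mathrm{adh}(Z).$$

*Proof.* The set $D=\mathrm{adh}(Z)$ is closed and nonempty, and $ZD\subseteq D$. Say that $v\in Z$ *settles* a finite word $y$ if the first $|y|$ letters of $\lambda(yv\tau)$ are the same for all $\tau\in D$. Denote the word they form by $\ell(y,v)$. An *extension* of $v$ is a word in $vZ$. If $v$ settles $y$, then so does every extension of $v$, with the same word $\ell$.

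Given $y$, every $v\in Z$ has an extension which settles $y$. To see this, take a suffix $y'$ of $y$ and a test $U\in\mathcal U$. The set $\{\tau\in D:y'v\tau\in U\}$ and its complement in $D$ are countable unions of closed sets. By Baire's theorem, one of them contains a nonempty set of the form $D\cap v''\Sigma^\omega$. The word $v''$ is then a prefix of some $v'\in Z$, and $v'D\subseteq D\cap v''\Sigma^\omega$. So the truth of $y'vv'\tau\in U$ is the same for all $\tau\in D$. Repeat this for each of the finitely many pairs $(y',U)$.

Among all pairs $y_0,v_0\in Z$ such that $v_0$ settles $y_0$, choose one for which the $\mathcal J$-class of
$$d=\eta(\ell(y_0,v_0))$$
is minimal. After replacing $v_0$ by an extension, we may assume that it also settles $xy_0$. Put $u=y_0v_0$.

Given $z$ and $z'$, choose an extension $v_1$ of $v_0$ which settles both $uzy_0$ and $uz'y_0$. Put
$$v=y_0v_1,\qquad b=\ell(uzy_0,v_1),\qquad b'=\ell(uz'y_0,v_1).$$
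The word $b$ both begins and ends with $\ell(y_0,v_0)$. Since $uzy_0\in Z$, minimality gives $\eta(b)\mathrel{\mathcal J}d$. By (G1) we have $\eta(b)\mathrel{\mathcal H}d$, and so $\eta(b)=d$. Likewise $\eta(b')=d$.

Let $c$ consist of the first $|x|$ letters of $\ell(xy_0,v_0)$. For every $\tau\in D$,
$$\lambda(xuzv\tau)=c\,b\,\lambda(v_1\tau),\qquad\lambda(xuz'v\tau)=c\,b'\,\lambda(v_1\tau).$$
As $\eta(cb)=\eta(cb')$, these two words agree on $\varphi$. ∎

**Lemma 19.** *For every twin triple and every $x\in\Sigma^*$, the triple represents some $(\sigma,\sigma')$ such that $x\sigma\in W$ iff $x\sigma'\in W$.*

*Proof.* We use induction on the derivation of the triple. For (T1), take $\sigma=\sigma'=t^\omega$ with $\mu(t)=f$. For (T2), take $y$ with $\mu(y)=m$, apply the induction hypothesis to $xy$, and prefix both intervals with $y$.

For (T3), let $f$ be an idempotent in the common $\mathcal R$-class of $s$, $s'$ and $s''$. Then $fs=s$ and $fs'=s'$. By (G2), $s''=gs'$ for some $g\in H(f)$.

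Apply Lemma 18 to $Z=\mu^{-1}(H(f))$ and $x$, obtaining $u$. Since $H(f)$ is a group, there are $z,z'\in Z$ with $\mu(uz)=f$ and $\mu(uz')=g$. Let $v$ be the word supplied by the lemma, and choose $v'\in Z$ with $\mu(vv')=f$. The words
$$y=uzvv',\qquad y'=uz'vv'$$
have values $f$ and $g$.

Apply the induction hypothesis to $(s,s',e)$ and $xy$, obtaining $(\tau,\tau')$. Since $f\in R(\tau')$, every finite prefix of $\tau'$ extends to a word with value $f$. So $\tau'$, and hence $v'\tau'$, lies in $\mathrm{adh}(Z)$. Therefore
$$xy\tau\in W\iff xy\tau'\in W\iff xy'\tau'\in W.$$
Finally, $(y\tau,y'\tau')$ is represented by $(fs,gs',e)=(s,s'',e)$. ∎

### 6.3 The Separation Theorem

**Theorem 20.** *Let $L_1$ and $L_2$ be $\omega$-regular sets saturated by $\mu$. The following are equivalent:*

- *(a) Some FL-definable set separates $L_1$ from $L_2$.*
- *(b) Some set which is first-order over $\Delta^0_2$ tests separates $L_1$ from $L_2$.*
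- *(c) No twin triple $(s,s',e)$ has $se^\omega\subseteq L_1$ and $s'e^\omega\subseteq L_2$.*

*Proof.* *(a)⇒(b):* By Theorem 14, the separator is defined by a flat formula. Such a formula is first-order over its open sets $L_\omega(\Diamond_{\!f}A)$.

*(b)⇒(c):* Suppose such a triple exists. Lemma 19, with $x$ empty, gives $\sigma\in L_1$ and $\sigma'\in L_2$ which agree on the separator. This is impossible.

*(c)⇒(a):* Take the finite disjunction of the formulas $\Phi_\sigma$ with $\sigma\in L_1$. It holds throughout $L_1$. If it held on some $\sigma'\in L_2$, Lemma 16 would give a triple excluded by (c). ∎

Taking $L_2$ to be the complement of $L_1$ gives a further characterisation.

**Corollary 21.** *An $\omega$-regular set is FL-definable iff it is first-order over $\Delta^0_2$ tests.*

The tests cannot be enlarged to all countable unions of closed sets. By McNaughton's theorem [9], every $\omega$-regular set is a Boolean combination of such unions.

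## 7 A Decision Procedure

There are at most $|M|^3$ twin triples, so they can be computed in time polynomial in $|M|$. For automata we need not construct $M$ at all.

**Theorem 22.** *For nondeterministic Büchi automata over an explicitly given alphabet, the following problems are PSPACE-complete:*

- *(a) Is the language of a given automaton FL-definable?*
- *(b) Do the languages of two given automata have an FL-definable separator?*

*Problem (a) is already PSPACE-hard for deterministic Büchi automata.*

*Proof.* *Upper bounds.* We use Büchi's morphism [1] for the disjoint union of the given automata. For nonempty $u$ and each pair of states, $\mu(u)$ records whether $u$ labels a path between them, and whether it labels one through an accepting state. This morphism saturates the given languages and their complements. Its elements have polynomial size and can be multiplied in polynomial time.

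For a linked pair $(s,e)$, an automaton accepts the words in $se^\omega$ iff $s$ records a path from one of its initial states to a state at which $e$ records an accepting loop. Membership in $S$, $sM$ or $Ms$ can be verified by guessing a word one letter at a time and storing only the current product. Hence the side conditions of (T1)–(T3) can be verified in nondeterministic polynomial space.

Each rule has at most one triple as a premise. We can therefore guess a derivation violating Theorem 20(c) while storing only its current triple. For problem (a), the second language is the complement of the first. Savitch's theorem puts both problems in PSPACE.

*Lower bounds.* Cho and Huynh [3] proved that it is PSPACE-hard to decide whether a minimal deterministic finite automaton has an aperiodic transition monoid. Given such an automaton, add a letter $\#_q$ for each state $q$. Add further letters until the alphabet size is a power of two. Every new letter leaves every state unchanged.

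Let $L$ be the set of infinite words whose run infinitely often reads the letter $\#_q$ naming its current state $q$. A deterministic Büchi automaton with twice as many states accepts $L$.

Membership of $u\tau$ in $L$ depends only on $\tau$ and the state reached by $u$. If the transition monoid is aperiodic, there is $N$ such that $z^n$ and $z^{n+1}$ act alike for all words $z$ and all $n\ge N$. So $L$ is tail-aperiodic.

Otherwise some word $y$ moves a state $q$ around a cycle of length $j\ge2$. Let $x$ lead to $q$ and put $t=\#_q$. For every $k$, we have $x(yt^k)^nt^\omega\in L$ iff $j$ divides $n$. So $L$ is not tail-aperiodic.

Theorem 14 now gives hardness of (a). The complement of a deterministic Büchi language has a nondeterministic Büchi automaton of linear size, so hardness of (b) follows. ∎

## 8 Some Additional Features

### 8.1 The Operator Until

A fusion expression cannot test an arbitrary temporal formula at each step, so FL has no direct way to write until. Nevertheless it can express it.

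**Corollary 23.** *For all FL formulas $X$ and $Y$, the set of infinite intervals satisfying "$X$ until $Y$" is FL-definable.*

*Proof.* Replace $X$ and $Y$ by flat formulas and take their open sets as tests. The truth of each formula on $\sigma_{i:\omega}$ is then a first-order property of $i$ in $\lambda(\sigma)$. Hence "$X$ until $Y$" is first-order over these tests. It is also $\omega$-regular, so Corollary 21 applies. ∎

Our analysis also has a consequence which does not mention FL. A *guarantee formula* is built from literals, *true* and *false* using $\wedge$, $\vee$, $\bigcirc$ and strong until.

**Corollary 24.** *In infinite time, every formula of PTL with until is equivalent to a Boolean combination of formulas $G$ and $\Diamond(G\wedge\neg G')$, where $G$ and $G'$ are guarantee formulas.*

*Proof.* The models of the formula are saturated by a morphism $\mu$ onto an aperiodic monoid [4]. Condition (c) of Theorem 14 then holds trivially. The proof of (c)⇒(d) gives a flat formula whose open sets are $U_R$, $U'_R$, $aU_R$ and $aU'_R$.

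Languages of finite words recognised by aperiodic monoids are first-order definable. So these open sets are first-order definable, and hence definable in PTL with until [4]. Every open set definable in that logic is defined by a guarantee formula ([2]; see [6, Theorem 3.4]). ∎

### 8.2 Adding Finitely Many Connectives

An $\omega$-regular set $C$ over the alphabet $\{0,1\}^j$ determines an *$\omega$-regular connective*. The formula $C(X_1,\dots,X_j)$ holds on $\sigma$ if the sequence of truth values of $(X_1,\dots,X_j)$ on the successive suffixes of $\sigma$ belongs to $C$. We allow such connectives to be nested freely with the formula constructors of FL. Fusion expressions remain as in Definition 1.

**Theorem 25.** *For every finite set of $\omega$-regular connectives, there is $d$ such that FL extended by these connectives cannot express $A_d$ in infinite time.*

*Proof.* Take a saturating morphism for each connective. Choose $c\ge1$ such that $m^c$ is idempotent for every element $m$ of their monoids. Write $z=yt^k$ and $\sigma^n=xz^nt^\omega$ as before.

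We claim that each formula has a bound $N$ and a period $q$, which is a power of $c$, such that $\sigma^n$ and $\sigma^{n+q}$ agree on it for all $x,y,t$ and all $k,n\ge N$. Finitely many formulas have a common bound and period, obtained by taking maxima. The cases in the proof of Theorem 7 preserve the period, with the bound $N+q$ for $\Diamond X$.

For a connective, let $N$ and $q$ serve for all its arguments, and let $k,n\ge N+cq$. Let $b_i$ be the block of truth values along a copy of $z$ which is followed by $z^it^\omega$. Then $b_i=b_{i+q}$ for $i\ge N$. The truth values along $x$ are the same in $\sigma^n$ and $\sigma^{n+cq}$.

The two sequences of truth values thus have the forms $uv^c\beta$ and $uv^{2c}\beta$, where $v=b_{n-1}\cdots b_{n-q}$. They agree on the connective by the choice of $c$. So the bound $N+cq$ and the period $cq$ suffice, which proves the claim.

Let $d$ be a prime not dividing $c$. On the intervals used for Corollary 8, $A_d$ holds iff $n\equiv1\pmod d$. No power of $c$ is a period of this condition. ∎

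## 9 Discussion

The class defined by FL in infinite time does not depend on the details of its syntax. Start with all regular safety and co-safety properties and allow Boolean operations. One unnested layer of $\Diamond$ already gives FL. Further nesting, until and first-order quantification add nothing. Arbitrary $\Delta^0_2$ tests add no $\omega$-regular property and separate no further pair of $\omega$-regular sets.

The results also bear on the choice of primitives. Weak and strong chop are interdefinable in PITL, since the left operand can be conjoined with *finite* [13]. Fusion expressions do not permit this conjunction. A version of FL meant to capture PITL in infinite time can take strong chop as primitive. Theorem 25 shows that finitely many $\omega$-regular connectives cannot replace it.

We have not studied the size of the formulas constructed. In particular, Corollary 24 restricts the shape of the $\Delta_2$ normal form but does not give the efficiency of the procedures in [6]. The cost of flattening, and of eliminating until from FL, is left open.

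## References

[1] J. R. Büchi. On a decision method in restricted second order arithmetic. In *Logic, Methodology and Philosophy of Science*. Stanford University Press, 1962.

[2] E. Chang, Z. Manna and A. Pnueli. Characterization of temporal property classes. In *ICALP 1992*, LNCS 623.

[3] S. Cho and D. T. Huynh. Finite-automaton aperiodicity is PSPACE-complete. *Theoretical Computer Science* 88, 1991.

[4] V. Diekert and P. Gastin. First-order definable languages. In *Logic and Automata: History and Perspectives*. Amsterdam University Press, 2008.

[5] V. Diekert and M. Kufleitner. Fragments of first-order logic over infinite words. arXiv:0906.2995, 2009.

[6] J. Esparza, R. Rubio and S. Sickert. Efficient normalization of linear temporal logic. *Journal of the ACM* 71, 2024. arXiv:2310.12613.

[7] K. Henckell. Pointlike sets: the finest aperiodic cover of a finite semigroup. *Journal of Pure and Applied Algebra* 55, 1988.

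[8] R. McNaughton and S. Papert. *Counter-Free Automata*. MIT Press, 1971.

[9] R. McNaughton. Testing and generating infinite sequences by a finite automaton. *Information and Control* 9, 1966.

[10] R. McNaughton and H. Yamada. Regular expressions and state graphs for automata. *IRE Transactions on Electronic Computers* 9, 1960.

[11] B. Moszkowski. A hierarchical completeness proof for Propositional Interval Temporal Logic with finite time. *Journal of Applied Non-Classical Logics* 14, 2004.

[12] B. Moszkowski. A hierarchical analysis of propositional temporal logic based on intervals. arXiv:cs/0601008, 2006.

[13] B. Moszkowski. A complete axiom system for Propositional Interval Temporal Logic with infinite time. *Logical Methods in Computer Science* 8(3), 2012. arXiv:1207.3816.

[14] D. Perrin and J.-É. Pin. *Infinite Words: Automata, Semigroups, Logic and Games*. Elsevier, 2004.

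[15] T. Place and M. Zeitoun. Separating regular languages with first-order logic. *Logical Methods in Computer Science* 12(1), 2016. arXiv:1402.3277.

[16] M. P. Schützenberger. On finite monoids having only trivial subgroups. *Information and Control* 8, 1965.

[17] W. Thomas. Star-free regular sets of $\omega$-sequences. *Information and Control* 42, 1979.
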